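\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\V}{\mathcal{V}}
\newcommand{\nm}[2]{\|#1\|_{[#2]}}
\DeclareMathOperator{\sign}{sign}

\title{Lossless LAMP: Exact Sampling from\\ Low-Precision Inference of Analytic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Look-ahead mixed precision (LAMP) recomputes a few inner products of a low-precision forward pass to bring the output distribution of a language model closer to the exact one.
We ask how many recomputations it takes to sample a token with no error at all.
The operations are analytic, their rounding errors are arbitrary within known bounds, and only recomputations are counted; a recomputation is treated as exact.
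When the errors are small enough for first-order analysis to be valid, we determine the optimum for every network and every input.
Each operation has to be recomputed with probability equal to its look-ahead sensitivity score, and this suffices, up to corrections whose sum is of second order.
The expected total is then below one recomputation per token.
For a softmax, the score is the quantity that LAMP compares with a threshold.
Without any smallness assumption, we bound the expected number of recomputations by a function of two numbers: a forward error bound and a nonlinearity parameter.
This requires a known bound on the condition number along the path from the computed to the exact values; depth and size do not otherwise enter.
The bound is doubly exponential in the nonlinearity parameter.
We show that superpolynomial growth is unavoidable and that no size-independent bound holds for ReLU networks.
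\end{abstract}

\section{Introduction}
A transformer language model evaluates a deep composition of matrix products and smooth nonlinearities and then draws a token from the resulting distribution.
In low-precision floating-point (FP) arithmetic, every operation perturbs this distribution, so the generated text follows a slightly different law from the one that the weights define.

Budzinskiy et al.\ \cite{lamp} proposed to reduce the discrepancy by \emph{look-ahead mixed precision} (LAMP).
Each intermediate result receives a score that measures how strongly the next operator amplifies its error, and the results with scores above a threshold are recomputed accurately.
In their experiments, recomputing one or two percent of the key-query products lowers the Kullback--Leibler (KL) divergence from the reference model by up to two orders of magnitude.
Related rules exist for feedforward layers \cite{elarar} and for FlashAttention \cite{lampattention}.

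The analysis behind these rules is of first order, looks one operator ahead, and assumes that the Jacobian hardly moves.
It does not say how many recomputations the \emph{final} output needs, or whether a different rule could use far fewer.

In this work, we study these questions at KL divergence zero.
A sampler never has to know the exact distribution; it only has to output one token with that law.
We show that this can be done with an expected number of recomputations that is controlled by conditioning and nonlinearity alone.
For small errors, the optimal rule is to \emph{use the look-ahead score as a probability}.
Subsection~\ref{sec:contributions} states the results and their assumptions.

\subsection{Rounding errors and exact sampling}
Expanding an output in the local rounding errors goes back to Linnainmaa \cite{linnainmaa}.
Langlois \cite{langlois} evaluates the local errors to remove the linear term of this expansion.
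Exact results are usually obtained by a fallback: Ziv's strategy \cite{ziv} and lazy FP sampling \cite{ducas} repeat a computation accurately when the cheap result is inconclusive.
For $N$ operations and a small logit error bound $R$, such a fallback costs about $2RN$ recomputations per token.
Speculative decoding \cite{leviathan} is also exact, but it runs the target model on every drafted token.
Recent work refines the output head alone, for greedy decoding \cite{du} and for exact nucleus sampling \cite{song}.

Our tools come from \emph{Bernoulli factories}, which turn coins of unknown bias into a coin whose bias is a prescribed function of theirs \cite{keane,nacu,huber,dughmi,multi}.
Nacu and Peres \cite{nacu} construct fast factories for analytic functions of one variable.
Factories can be composed layer by layer, but the resulting bound is exponential in depth even for a perfectly conditioned network.
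Branching representations of nonlinear equations \cite{mckean,branching} treat a whole system at once, but with signed coefficients they rely on a smallness condition.
Theorem~\ref{thm:general} needs neither bounded depth nor smallness.

\subsection{Contributions, limitations, and outlook}\label{sec:contributions}
Let $u$ bound the local rounding errors, let $\kappa$ bound the condition number of the whole computation, and put $R=\kappa u$.
A parameter $\theta$ measures the nonlinear error terms relative to the linear ones.
For operations of bounded curvature and small $u$, it is of order $\kappa^2u$.
Subsection~\ref{sec:baseline} gives the definitions.

\textbf{Optimal recomputation rule:}
Suppose that $\theta\le1$ and $R\le1/12$.
Let $s_i$ be the error bound of operation $i$ times the $\ell_1$ sensitivity of the output distribution to it.
Every exact sampler recomputes operation $i$ with probability at least $s_i-h_i$, and one sampler does so with probability $s_i+h_i$, where $\sum_ih_i\le(\theta+23R)R$ (Theorem~\ref{thm:optimal}).
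This holds for each individual network and input.
Since $\sum_is_i\le2R$, the factor $N$ in the cost of the fallback disappears.

\textbf{Look-ahead in low precision:}
For $\theta\le1$, the sensitivities can come from inexact backpropagation with a small residual.
Algorithm~\ref{alg} remains exact, and its leading cost is twice the optimum (Theorem~\ref{thm:algorithm}).

\textbf{Arbitrary precision:}
Let $R$ and $\theta$ be any finite numbers, and let $\kappa$ be valid along the path from the computed to the exact values.
Then $Re^{17R}\exp(\exp(O(1+\theta)))$ expected recomputations suffice, whatever the size and depth of the network (Theorem~\ref{thm:general}).
This is a dimension-free inverse function theorem for Bernoulli factories.

\textbf{Transformers:}
The results apply to pre-normalization transformers with GELU and bounded weights in which \emph{all} matrix products are inexact (Theorem~\ref{thm:transformer}).
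In the first-order regime, stochastic rounding lowers the cost to second order, with exactness holding on average over the rounding (Proposition~\ref{prop:sr}).

\textbf{Necessary restrictions:}
The cost can approach $e^{2R}-1$ when $\theta=0$, and it can be of order $R\,2^{\sqrt{\theta/128}}$ when $R$ is small.
With a single ReLU, it can be of order $\sqrt N$ (Appendix~\ref{app:counter}).
We do not close the gap between the singly and doubly exponential bounds in $\theta$.

\textbf{Cost model:}
As in \cite{lamp}, cost is the number of recomputations, and we make no claims about wall-clock time.
Random choices with known probabilities are assumed to be exact.
Theorems~\ref{thm:optimal} and~\ref{thm:general} do not charge for the look-ahead, whereas Theorem~\ref{thm:algorithm} also counts its backward passes and high-precision operations.
The lower bounds concern samplers that know nothing about a rounding error except its bound until they recompute it.

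\textbf{Practical reach:}
The samplers need valid error and condition bounds as input.
We report no experiments and do not claim that current 8-bit formats satisfy $\theta\le1$.
Obtaining such bounds cheaply is the main obstacle to an implementation.

\section{Lossless evaluation of compositions}

\subsection{Baseline evaluation}\label{sec:baseline}
A computation produces $z_1,\dots,z_N$ in order.
Operation $i$ is an analytic equation $\psi_i(z_1,\dots,z_i)=0$ that determines $z_i$.
An \emph{explicit} operation, such as an inner product, has $\psi_i=z_i-\varphi_i(z_1,\dots,z_{i-1})$.
A division or an inverse square root can be written implicitly, as $z_iz_j-z_k$ or $z_i^2z_j-1$.
The logits are the coordinates indexed by a set $\V$.

The FP pass returns $\hat z$ with residuals
\[
\psi_i(\hat z)=-\eps_ix_i,\qquad 0\le\eps_i\le u,\qquad x\in[-1,1]^N .
\]
The bounds $\eps_i$ and $u>0$ are known \cite{higham}, and $x$ is unknown.
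\emph{Recomputing} operation $i$ from its stored operands reveals $x_i$.
Write $\eps x$ for the entrywise product.
The forward error $\delta=z-\hat z$ solves
\begin{equation}\label{eq:system}
\Psi(\delta):=\psi(\hat z+\delta)-\psi(\hat z)=A\delta+Q(\delta)=\eps x,
\end{equation}
where $A$ is invertible and $Q$ contains the Taylor terms of degree at least two.
The rows of $G=A^{-1}$ are the gradients that backpropagation computes.

Unmarked norms are the $\ell_\infty$ norm and the induced matrix norm.
For a power series $h=\sum_\alpha h_\alpha v^\alpha$, let
\[
\nm{h}{r}=\sum_\alpha|h_\alpha|r^{|\alpha|}.
\]
For a vector of series we take the maximum over entries, and for a matrix the maximum row sum.
Fix a known $\kappa\ge\|G\|$ and put
\begin{equation}\label{eq:parameters}
R=\kappa u,\qquad \rho=16R,\qquad \theta=\kappa\nm{Q}{\rho}/\rho .
\end{equation}
We assume throughout that $\theta<\infty$ and that $\Psi$ equals its Taylor series on $\|\delta\|\le\rho$.
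If $\nm{Q}{1}\le\beta$ and $\rho\le1$, then $\theta\le16\beta\kappa^2u$.
Note that $\|G\|$ includes all cancellations between layers, so it can be much smaller than a product of layerwise Lipschitz constants.

To define the solution of \eqref{eq:system} as a function of $x$, consider a continuous path in $\|\delta\|<\rho$ with
\begin{equation}\label{eq:path}
\delta_0=0,\qquad \Psi(\delta_\tau)=\tau\eps x,\qquad \Psi'(\delta_\tau)\text{ invertible},\qquad 0\le\tau\le1 .
\end{equation}
There is at most one such path, by the inverse function theorem.
For implicit operations, we assume that these paths stay on the intended branch, such as the positive root.
Set $\delta(x)=\delta_1$ and
\[
p(x)=\mathrm{softmax}\big(\hat z_\V+\delta_\V(x)\big),\qquad \hat p=p(0).
\]
Thus $\hat p$ is the low-precision distribution, and $p(x)$ at the true $x$ is the exact one.

A \emph{decoder} is a randomized algorithm that knows $A,Q,\eps,u,\kappa,\hat z_\V$, recomputes operations adaptively, and outputs a token.
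It is \emph{lossless} if its output has law $p(x)$ for every $x\in[-1,1]^N$.
In autoregressive generation, the computation at each step includes the operations that produced the cached keys and values.
A lossless decoder with fresh randomness at each step then gives the entire text its exact law.

\subsection{Optimal recomputation}
The lower bound is a version of the sensitivity argument for randomized decision trees \cite{nisan}.
Let $x^{i,\pm}$ be $x$ with its $i$th entry replaced by $\pm1$.

\begin{proposition}\label{prop:lower}
At every $x$, a lossless decoder recomputes operation $i$ with probability at least $\frac12\|p(x^{i,+})-p(x^{i,-})\|_1$.
\end{proposition}
\begin{proof}
Run the decoder on $x$, $x^{i,+}$, and $x^{i,-}$ with the same random seed.
The three runs coincide until operation $i$ is recomputed.
If this never happens, they output the same token.
The claim is now the coupling bound for total variation.
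\end{proof}

Define the \emph{look-ahead scores} and their sum by
\begin{equation}\label{eq:score}
s_i=\Big\|\frac{\partial p}{\partial x_i}(0)\Big\|_1
=\eps_i\sum_{t\in\V}\hat p_t\Big|G_{ti}-\sum_{t'\in\V}\hat p_{t'}G_{t'i}\Big|,
\qquad S=\sum_is_i\le2R .
\end{equation}

\begin{theorem}\label{thm:optimal}
Let $\theta\le1$ and $R\le1/12$.
Then $p(x)$ is defined on $[-1,1]^N$, and there are $h_i\ge0$ with
\[
\sum_ih_i\le(\theta+23R)R
\]
such that the following hold for all $i$ and $x$.
\begin{enumerate}
\item Every lossless decoder recomputes operation $i$ with probability at least $s_i-h_i$.
\item There is one lossless decoder that recomputes operation $i$ with probability $s_i+h_i$.
It chooses all its recomputations in a single round.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:optimal}.
\end{proof}

The optimal expected cost is therefore $S$, up to $(\theta+23R)R$, and it is below $1/2$.
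If $\nm{Q}{1}\le\beta$ and $\beta,\kappa\ge1$, both hypotheses follow from $u\le1/(16\beta\kappa^2)$.
So $2\log_2\kappa+\log_2\beta+4$ bits of absolute accuracy per operation suffice to sample exactly with less than one expected recomputation.

\subsection{Look-ahead in low precision}
The decoder of Theorem~\ref{thm:optimal} uses exact Taylor coefficients of $p$.
We now replace them with inexact gradients.
Let row $i$ of a matrix $C$ be the result of a low-precision backward pass from $z_i$, and let $E=I-CA$.
Each $E_{ij}$ is the residual of one inner product in that pass.
Error analysis of back substitution \cite{higham} supplies a known entrywise bound $|E|\le\bar E$.

With $r=2R$, the vector $v=\delta/r$ satisfies Krawczyk's equation \cite{krawczyk,rump}
\begin{equation}\label{eq:krawczyk}
v=C(\eps x)/r+Ev-CQ(rv)/r .
\end{equation}
Algorithm~\ref{alg} samples one term on the right and recurses on its factors.
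In this way it corrects the errors of the backward pass along with those of the forward pass.
We write $Q_j(\delta)=\sum_\alpha q_{j\alpha}\delta^\alpha$ and charge one high-precision local operation for every selected term.

\begin{algorithm}[ht]
\caption{Lossless LAMP sampling, with $r=2\kappa u$}\label{alg}
\begin{algorithmic}
\LOOP
\STATE Draw $t\sim\hat p$ and $k\sim\mathrm{Poisson}(2r)$.
\STATE Obtain $Y_1,\dots,Y_k$ from independent calls to $\textsc{Coin}(t)$.
\STATE With probability $\prod_{l\le k}(1+Y_l)/2$, output $t$ and stop.
\ENDLOOP
\STATE
\STATE $\textsc{Coin}(i)$: compute row $i$ of $C$ and $\bar E$, and select at most one of the following terms.
\STATE \quad Index $j$, with probability $|C_{ij}|\eps_j/r$: recompute $x_j$ and return $\sign(C_{ij})x_j$.
\STATE \quad Index $j$, with probability $\bar E_{ij}$: compute $E_{ij}$ and return $(E_{ij}/\bar E_{ij})\,\textsc{Coin}(j)$.
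\STATE \quad Pair $(j,\alpha)$, with probability $|C_{ij}q_{j\alpha}|r^{|\alpha|-1}$: call $\textsc{Coin}(l)$ independently $\alpha_l$ times for each $l$,
\STATE \qquad and return the product of the results times $-\sign(C_{ij}q_{j\alpha})$.
\STATE \quad If no term is selected, return $0$.
\end{algorithmic}
\end{algorithm}

Call the logits \emph{centered} if $\sum_t\hat p_tG_{ti}=0$ whenever $\eps_i>0$.
This can be arranged by appending error-free operations that subtract $\sum_t\hat p_tz_t$ from each logit, which raises $\kappa$ to at most $2\kappa+1$.

\begin{theorem}\label{thm:algorithm}
Let $\theta\le1$, $\|C\|\le\kappa$, and $\|\bar E\|\le\eta\le1/4$.
Then Algorithm~\ref{alg} is lossless and makes at most $8Re^{4R}$ low-precision backward passes in expectation.
For centered logits, its expected number of high-precision local operations is at most
\[
e^{4R}\big(2S+(14\eta+3\theta)R\big).
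\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:algorithm}.
\end{proof}

With probability $e^{-4R}$, the first draw has $k=0$, and the token is accepted without any look-ahead.

\subsection{Arbitrary precision}
For large $\theta$, the Taylor series of $p$ at $0$ can diverge at the true $x$, and the recursion in Algorithm~\ref{alg} breaks down.
Conditioning at the computed point must then be replaced with conditioning along the way.
Call $x$ \emph{$\kappa$-regular} if the path \eqref{eq:path} exists and
\[
\|\Psi'(\delta_\tau)^{-1}\|\le\kappa\qquad\text{for }0\le\tau\le1 .
\]
Integrating along the path gives the usual forward error bound $\|\delta(x)\|\le R$.
The same hypothesis gives an exact sampler.

\begin{theorem}\label{thm:general}
There is an absolute constant $c$ with the following property.
For every system \eqref{eq:system} with $\theta<\infty$, there is a decoder that, at every $\kappa$-regular $x$, outputs a token with law $p(x)$ and makes at most
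\[
R\,e^{17R}\exp\!\big(\exp(c(1+\theta))\big)
\]
recomputations in expectation.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

The proof uses analytic continuation to build polynomials in $x$ that roughly approximate both $\delta(x)$ and the inverse Jacobian there.
These define a Krawczyk map that is a strong contraction at the true $x$.
Its coefficients are unknown, however, and they are small only because large terms cancel.
Lemma~\ref{lem:cancel} performs this cancellation by sampling, at a cost independent of $N$.
The recursion then has finite expected size and removes the remaining error exactly.

\section{Application to transformer inference}

\subsection{Softmax}
Suppose that the only inexact operations are the logits $\hat y_j$, with relative error bound $\mathrm u$.
Then $A=I$, $Q=0$, and $\eps_j=\mathrm u|\hat y_j|$, so \eqref{eq:score} becomes
\[
s_j=\mathrm u\cdot2\hat p_j(1-\hat p_j)|\hat y_j| .
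\]
The factor after $\mathrm u$ is the score of \cite[Proposition~3.3]{lamp}.
For $R=\mathrm u\max_j|\hat y_j|\le1/12$, Theorem~\ref{thm:optimal} shows that $s_j$ is the optimal recomputation probability, with a total correction of at most $23R^2$.
In contrast, Proposition~\ref{prop:lower} shows that a threshold rule that omits any $j$ with $s_j>0$ cannot be lossless.
For a product inside the network, \eqref{eq:score} extends this score by looking ahead through all remaining layers.

\subsection{The whole transformer}
Consider a pre-normalization transformer of embedding dimension $d$ with residual stream
\[
X_\ell=X_0+\sum_{k\le\ell}\omega_kO_k,\qquad \omega_k\ge0,\qquad \sum_k\omega_k\le H .
\]
Each $O_k$ is the output of a multi-head softmax attention sublayer or a two-layer GELU sublayer.
Its input is the RMS normalization of $X_{k-1}$, with stabilizer $\nu>0$.
The logits are an affine function of the normalized final stream at the last position.
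Let $M$ bound the entries of $X_0$ and the row $\ell_1$ norms of all affine maps, including biases.
Every entry of every matrix product has absolute error at most $u$.
The other operations are taken to be exact.

\begin{theorem}\label{thm:transformer}
For every $u_0>0$ there are $\kappa$ and $K$, depending only on $d,M,\nu,H,u_0$, such that the following hold for every input and every $u\le u_0$.
All $x\in[-1,1]^N$ are $\kappa$-regular, and $\theta,S\le Ku$.
Every lossless decoder makes at least $S-Ku^2$ expected recomputations, and some lossless decoder makes at most $S+Ku^2$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:transformer}.
\end{proof}

Depth enters only through $H$, which equals the number of sublayers when $\omega_k=1$ and stays bounded when the steps are inversely proportional to depth.
The constants here are crude worst-case bounds.
For a particular network, Section~\ref{sec:baseline} allows its actual condition number to be used.

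\subsection{Stochastic rounding}
Under stochastic rounding, local errors have conditional mean zero \cite{connolly}.
The token is still biased, because the network is nonlinear.
If exactness is required only on average over the rounding, this bias can be removed at second-order cost.

\begin{proposition}\label{prop:sr}
Suppose that every inexact operation is explicit, that $\E[\eps_ix_i\mid\hat z_1,\dots,\hat z_{i-1}]=0$ for all $i$, and that $\hat z$ takes finitely many values.
Suppose also that common bounds $\theta\le1$ and $R\le1/12$ hold for all these values.
Then some decoder outputs a token whose law, averaged over the rounding, is exact, using at most $2(\theta+23R)R$ expected recomputations.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:sr}.
\end{proof}

\appendix
\section{Proofs}

\subsection{Normalization}\label{app:normal}
Replacing $\Psi(\delta)$ with $(\kappa/\rho)\Psi(\rho\delta)$ and $\eps$ with $\kappa\eps/\rho$ gives the \emph{normalized system}.
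It satisfies
\[
\|G\|\le1,\qquad \|\eps\|\le1/16,\qquad \nm{Q}{1}=\theta .
\]
The norms $\nm{\cdot}{r}$ are complete and submultiplicative.
Hence $\nm{f\circ g}{r}\le\nm{f}{s}$ whenever $\nm{g}{r}\le s$.
On this ball, $g\mapsto f\circ g$ has Lipschitz constant at most $\nm{f'}{s}$.

For $k\ge2$ we have $k2^{2-k}\le2$ and $k(k-1)2^{2-k}\le3$.
Termwise estimates therefore give, for $s\le1/2$ and $\|y\|,\|y'\|\le1/2$,
\begin{equation}\label{eq:Q}
\nm{Q}{s}\le\theta s^2,\qquad \nm{Q'}{s}\le2\theta s,\qquad \|Q'(y)-Q'(y')\|\le3\theta\|y-y'\| .
\end{equation}
The recentered series $Q_y(w)=Q(y+w)-Q(y)-Q'(y)w$ has $\nm{Q_y}{1/2}\le\theta$.
Consequently, for $s\le1/4$,
\begin{equation}\label{eq:Qy}
\nm{Q_y}{s}\le4\theta s^2,\qquad \nm{Q_y'}{s}\le8\theta s .
\end{equation}

\begin{lemma}\label{lem:series}
If $\theta\le1$, then $\delta(x)$ is defined on $[-1,1]^N$ and is a power series without constant term.
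In the original units,
\[
\nm{\delta}{2}\le3R,\qquad \nm{\delta-G(\eps x)}{2}\le\theta R .
\]
In particular, $\|\delta(x)\|\le3R/2$ on $[-1,1]^N$.
\end{lemma}
\begin{proof}
In the normalized system, consider $\delta\mapsto G(\eps x)-GQ(\delta)$ on series without constant term that satisfy $\nm{\delta}{2}\le1/4$.
By \eqref{eq:Q}, the two terms have norms at most $1/8$ and $\theta/16$, and the Lipschitz constant is at most $1/2$.
The map thus has a fixed point, which solves \eqref{eq:system}.
Along $\tau\mapsto\delta(\tau x)$, the Jacobian $A(I+GQ'(\delta))$ is invertible because $\|GQ'(\delta)\|\le1/2$.
So this is the path \eqref{eq:path}.
Multiplying by $\rho=16R$ gives the two bounds, and the last claim follows from $\nm{\delta}{1}\le\nm{\delta}{2}/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:optimal}}\label{app:optimal}
We have
\[
\frac{p_t}{\hat p_t}=\frac{e^{\delta_t}}{1+\sum_{t'}\hat p_{t'}(e^{\delta_{t'}}-1)} .
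\]
As a series in $\delta$, this has constant term $1$ and linear part $\delta_t-\sum_{t'}\hat p_{t'}\delta_{t'}$.
The absolute values of its coefficients of degree $k$ sum to at most the $k$th Taylor coefficient of
\[
m(a)=\frac{e^a}{2-e^a}=1+2a+3a^2+\cdots .
\]
Since $m(1/4)<1.8$ and the coefficients are nonnegative, $m(a)-1\le1$ and $m(a)-1-2a\le5a^2$ for $0\le a\le1/4$.
Substitute the series of Lemma~\ref{lem:series}, with $a=3R$.
This gives $p(x)=\hat p+\sum_{\alpha\ne0}c_\alpha x^\alpha$, where $c_\alpha\in\mathbb R^\V$ and
\begin{equation}\label{eq:coefficients}
\sum_{\alpha\ne0}2^{|\alpha|}|c_{\alpha t}|\le\hat p_t,\qquad
\sum_{|\alpha|\ge2}2^{|\alpha|}\|c_\alpha\|_1\le2\theta R+45R^2 .
\end{equation}
The entries of each $c_\alpha$ sum to zero, because $\sum_tp_t(x)=1$ identically.
The coefficient of $x_i$ has $\ell_1$ norm $s_i$.
Put
\[
h_i=\sum_{|\alpha|\ge2,\ \alpha_i>0}\|c_\alpha\|_1 .
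\]
Since $k\le2^{k-1}$, the bound on $\sum_ih_i$ follows from \eqref{eq:coefficients}.

In $\frac12(p(x^{i,+})-p(x^{i,-}))$, only the monomials with odd $\alpha_i$ survive.
The linear one has $\ell_1$ norm $s_i$, and the others contribute at most $h_i$ together.
Proposition~\ref{prop:lower} now gives the first claim.

For the second claim, select $\alpha\ne0$ with probability $\|c_\alpha\|_1$, recompute the operations in its support, and output $t$ with probability
\[
\big(|c_{\alpha t}|+c_{\alpha t}x^\alpha\big)\big/\|c_\alpha\|_1 .
\]
These numbers are nonnegative and sum to one.
If no $\alpha$ is selected, output $t$ with probability proportional to $\hat p_t-\sum_{\alpha\ne0}|c_{\alpha t}|$.
By \eqref{eq:coefficients} these weights are nonnegative, and their sum is the probability of selecting nothing.
The total probability of $t$ is thus $\hat p_t+\sum_{\alpha\ne0}c_{\alpha t}x^\alpha=p_t(x)$.
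Operation $i$ is recomputed with probability $s_i+h_i$. \qed

\subsection{Proof of Theorem~\ref{thm:algorithm}}\label{app:algorithm}
A \emph{coin} for a number $y$ is a procedure whose calls return independent values in $[-1,1]$ with mean $y$.
The next two lemmas are versions of the branching representation \cite{mckean,branching} and the exponential Bernoulli race \cite{dughmi}.

\begin{lemma}\label{lem:branch}
Suppose that for each $i$ a routine returns $\sigma\in[-1,1]$ and a multi-index $\alpha$ with $\E|\alpha|\le\mu<1$ and $\E[\sigma v^\alpha]=T_i(v)$ for all $v\in[-1,1]^N$.
Then $T$ has a unique fixed point $v^*$ in this cube.
There is a coin for $v_i^*$ that makes at most $1/(1-\mu)$ expected calls to the routines.
\end{lemma}
\begin{proof}
The map $T$ preserves the cube and is a contraction, since $|v^\alpha-w^\alpha|\le|\alpha|\,\|v-w\|$ there.
For the coin, draw $(\sigma,\alpha)$, make $\alpha_j$ independent recursive calls at each $j$, and multiply their results by $\sigma$.
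The expected number of calls at depth $n$ is at most $\mu^n$.
The recursion therefore ends almost surely and returns a value in $[-1,1]$.
By independence, the vector of means is a fixed point of $T$.
\end{proof}

\begin{lemma}\label{lem:race}
Given coins for $\delta_t/r$, $t\in\V$, the outer loop of Algorithm~\ref{alg} outputs a token with law $p(x)$.
The expected number of trials is at most $e^{r+\|\delta\|}$, and each trial makes $2r$ expected coin calls.
\end{lemma}
\begin{proof}
Given $t$, the acceptance probability is $\E\big[((1+\delta_t/r)/2)^k\big]=e^{\delta_t-r}$.
The accepted token thus has probability proportional to $\hat p_te^{\delta_t}$.
\end{proof}

Now let $r=2R=\rho/8$ and $|\alpha|\ge2$.
Then $r^{|\alpha|}\le\rho^{|\alpha|}/64$ and $|\alpha|r^{|\alpha|}\le\rho^{|\alpha|}/32$.
Hence the three groups of terms in $\textsc{Coin}(i)$ have total probabilities at most $1/2$, $\eta$, and $\theta/8$, and the selection is well defined.
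The expected number of immediate recursive calls is at most $\mu=\eta+\theta/4\le1/2$.

The associated map $T$ is the right-hand side of \eqref{eq:krawczyk}.
By Lemma~\ref{lem:series}, its fixed point $\delta/r$ lies in the cube.
Lemmas~\ref{lem:branch} and~\ref{lem:race} show that the algorithm is lossless, with at most $e^{4R}$ expected trials.
A trial makes at most $2r\cdot2=8R$ expected backward passes.

A call to $\textsc{Coin}(t)$ has at most $2\mu$ expected descendants.
Its expected number of selected terms, including theirs, is therefore at most
\[
(|C|\eps)_t/r+\eta+\theta/8+2\mu=(|C|\eps)_t/r+3\eta+5\theta/8 .
\]
Since $C=G-EG$, we have $(|C|\eps)_t\le(|G|\eps)_t+\eta R$.
For centered logits, $\sum_t\hat p_t(|G|\eps)_t=S$.
Averaging over $t$ and multiplying by $2r=4R$ bounds the expected cost of a trial by $2S+14\eta R+\frac52\theta R$.
Wald's identity gives both totals. \qed

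\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}
We use the following case of Huber's linear factory \cite[Theorem~1]{huber}.
Let $W>1$ be known, and let independent trials succeed with an unknown probability $\pi\le1/(2W)$.
Then an event of probability exactly $W\pi$ can be generated with at most $19W$ expected trials.
The next lemma combines this with batch averaging, a combination also used in \cite{anchors} for sampling vertices of polytopes.

\begin{lemma}[Cancellation]\label{lem:cancel}
Let $P(y,v)$ be a known real scalar power series with $\nm{P}{2}\le W$, where $W\ge2$.
Suppose that we have coins for the entries of an unknown $y$, and that $\nm{P(y,\cdot)}{2}\le1/3$ at this $y$.
Then a routine with $O(W^3)$ expected coin calls returns $\sigma\in\{-1,0,1\}$ and $\alpha$ such that
\[
\E|\alpha|\le1/4,\qquad \E[\sigma v^\alpha]=P(y,v)\quad\text{whenever }\|v\|\le1 .
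\]
\end{lemma}
\begin{proof}
Write $P=\sum_\alpha a_\alpha(y)v^\alpha$ and $w_\alpha=\nm{a_\alpha}{2}$, so that $\sum_\alpha2^{|\alpha|}w_\alpha\le W$.
For $w_\alpha>0$, a coin for $a_\alpha(y)/w_\alpha$ is obtained as follows.
Select a monomial $a_{\alpha\beta}y^\beta$ with probability $|a_{\alpha\beta}|/w_\alpha$, and multiply $\sign(a_{\alpha\beta})$ by the results of the corresponding $|\beta|$ coin calls.
Return $0$ if nothing is selected.
This takes at most one coin call in expectation.

A \emph{trial} selects $\alpha$ with probability $w_\alpha/W$ and fails if nothing is selected.
It averages $n=\lceil36W^2\rceil$ calls of the coin just constructed to get $X$.
It then succeeds with probability $|X|$, with outcome $(\sign X,\alpha)$.
Let $\pi_\alpha$ be the probability of a success with index $\alpha$.
Given $\alpha$, we have $\E|X|\le|\E X|+n^{-1/2}$, so
\[
W\pi_\alpha\le|a_\alpha(y)|+\frac{w_\alpha}{6W},\qquad
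\sum_\alpha2^{|\alpha|}W\pi_\alpha\le\frac13+\frac16=\frac12 .
\]
In particular, $\pi=\sum_\alpha\pi_\alpha\le1/(2W)$.

Generate an event of probability $W\pi$ with the linear factory.
If it occurs, run fresh trials until one succeeds and return its outcome.
Otherwise return $(0,0)$.
Each successful outcome now has exactly $W$ times its probability in a single trial.
Thus the signed mass at $\alpha$ is $w_\alpha\E[X\mid\alpha]=a_\alpha(y)$, and $\E|\alpha|=\sum_\alpha|\alpha|W\pi_\alpha\le1/4$.
The expected number of trials is at most $19W+W$.
By Wald's identity, there are at most $20Wn$ expected coin calls.
\end{proof}

Work in the normalized system and put
\[
\gamma=\max\{1,\theta\},\qquad a=\frac1{32\gamma},\qquad r=\frac1{200\gamma},\qquad \eta=\frac r{50\gamma}.
\]
Fix a $\kappa$-regular $x$ and let $b=\eps x$.
Along its path, $\|\Psi'(\delta_\tau)^{-1}\|\le1$.
Since $\frac{d}{d\tau}\delta_\tau=\Psi'(\delta_\tau)^{-1}b$, we have $\|\delta_\tau\|\le1/16$.
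All series and routines constructed below are defined without knowledge of $x$.

\paragraph{Step 1: a complex neighborhood of the path.}
Let $y$ be real with $\|y\|\le1/16$ and $\|\Psi'(y)^{-1}\|\le1$.
Consider the map
\[
D\mapsto\Psi'(y)^{-1}\big(w-Q_y(D)\big)
\]
on series in $w$ without constant term that satisfy $\nm{D}{a}\le2a$.
By \eqref{eq:Qy}, the image has norm at most $a+16\gamma a^2\le2a$, and the Lipschitz constant is at most $16\gamma a=1/2$.
The fixed point $D_y$ satisfies $\Psi(y+D_y(w))=\Psi(y)+w$.
Moreover, $\Psi'(y+D_y)=\Psi'(y)+Q_y'(D_y)$ with $\nm{Q_y'(D_y)}{a}\le1/2$.
A Neumann series shows that $G_y(w)=\Psi'(y+D_y(w))^{-1}$ has $\nm{G_y}{a}\le2$.

For each $\tau\in[0,1]$, the function $\zeta\mapsto\delta_\tau+D_{\delta_\tau}((\zeta-\tau)b)$ is holomorphic on $|\zeta-\tau|<a$.
It agrees with the path at the points of $[0,1]$ in this disc, because the set of agreement is nonempty, closed, and open by the inverse function theorem.
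Two overlapping discs have a convex intersection that contains an interval of $[0,1]$.
The functions therefore glue to a holomorphic extension $\delta_\zeta$ on
\[
\Omega=\{\zeta\in\mathbb C:\operatorname{dist}(\zeta,[0,1])<a\}.
\]
Put $\Gamma_\zeta=\Psi'(\delta_\zeta)^{-1}$, so that $\Gamma_\zeta A=I-\Gamma_\zeta Q'(\delta_\zeta)$.
On $\Omega$ we obtain
\begin{equation}\label{eq:strip}
\|\delta_\zeta\|\le1/8,\qquad \|\Gamma_\zeta\|\le2,\qquad \|\Gamma_\zeta A\|\le2\gamma .
\end{equation}

\paragraph{Step 2: polynomial approximations.}
We use analytic continuation through a conformal map, as in Barvinok's interpolation method \cite{barvinok}.
Let
\[
q=1-e^{-1-2/a},\qquad \phi(w)=-\tfrac a2\log(1-qw),\qquad w_*=(1-e^{-2/a})/q .
\]
For $|w|\le1$, the real part of $\phi(w)$ lies in $[-a/2,1+a/2]$, and the imaginary part has modulus less than $\pi a/4$.
Hence $\phi(w)\in\Omega$.
Also $\phi(0)=0$, $\phi(w_*)=1$, and $1-w_*\ge e^{-64\gamma}/2$.
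Set
\[
m=\big\lceil2e^{64\gamma}\log(2e^{64\gamma}/\eta)\big\rceil,\qquad
\lambda_k=\sum_{j\le m}w_*^j\,[w^j]\phi(w)^k,
\]
where $[w^j]$ extracts a Taylor coefficient.
Since $\phi$ has nonnegative coefficients, $0\le\lambda_k\le\phi(w_*)^k=1$.
Let $f$ be a bounded holomorphic vector or matrix function on $\Omega$, with Taylor coefficients $f_k$ at $0$.
Truncating the series of $f\circ\phi$ at degree $m$ and using Cauchy's estimates gives
\begin{equation}\label{eq:continuation}
\Big\|f(1)-\sum_{k\le m}\lambda_kf_k\Big\|\le\frac{w_*^{m+1}}{1-w_*}\sup_\Omega\|f\|\le\eta\sup_\Omega\|f\| .
\end{equation}

Let $D_0^{(k)}$ and $G_0^{(k)}$ be the homogeneous parts of degree $k$ of the series from Step~1 at $y=0$.
Define the known polynomials
\[
\tilde\delta(x)=\sum_{k\le m}\lambda_kD_0^{(k)}(\eps x),\qquad
C(x)=\sum_{k\le m}\lambda_kG_0^{(k)}(\eps x),\qquad B(x)=C(x)A .
\]
The series $D_0$, $G_0$, and $G_0A=I-G_0Q'(D_0)$ all have $\nm{\cdot}{a}\le2$.
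It follows that
\begin{equation}\label{eq:large}
\nm{\tilde\delta}{2},\ \nm{C}{2},\ \nm{B}{2}\le W_0:=2a^{-m}.
\end{equation}
Near $\zeta=0$ we have $\delta_\zeta=D_0(\zeta b)$ and $\Gamma_\zeta=G_0(\zeta b)$.
Write $\delta=\delta(x)$ and $\Gamma=\Psi'(\delta)^{-1}$, so that $\|\Gamma\|\le1$.
At the fixed $x$, \eqref{eq:strip} and \eqref{eq:continuation} give
\begin{equation}\label{eq:close}
\|\tilde\delta-\delta\|\le\eta,\qquad \|C-\Gamma\|\le2\eta,\qquad \|B-\Gamma A\|\le2\gamma\eta .
\end{equation}
In particular, $\|C\|\le2$ and $\|B\|\le3\gamma$ there.

\paragraph{Step 3: a contraction with unknown coefficients.}
The vector $\xi=4\tilde\delta(x)$ has $\|\xi\|\le1/4+4\eta\le1/3$.
A recomputation is a coin for $x_i$.
So Lemma~\ref{lem:cancel}, applied with no $v$ variables, gives a coin for each $\xi_i$ at an expected cost of $O(W_0^3)$ recomputations.

Treat $x,\xi,v$ as independent variables and define
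\[
P(x,\xi,v)=v-\frac1r\Big[B(x)(\xi/4+rv)+C(x)\big(Q(\xi/4+rv)-\eps x\big)\Big].
\]
Since $\nm{\xi/4+rv}{2}=1/2+2r\le1$, \eqref{eq:large} gives
\[
\nm{P}{2}\le W:=2+3\gamma W_0/r .
\]
At the actual $x$ and $\xi$, this series is the Krawczyk map
\[
T(v)=v-C\big(\Psi(\tilde\delta+rv)-\Psi(\delta)\big)/r .
\]
We bound its three parts using \eqref{eq:Q}, \eqref{eq:Qy}, and \eqref{eq:close}.
\begin{itemize}
\item The constant term is $-[B(\tilde\delta-\delta)+C(Q(\tilde\delta)-Q(\delta))]/r$.
Its norm is at most $5\gamma\eta/r=0.1$.
\item Since $I=\Gamma A+\Gamma Q'(\delta)$, the linear term has the matrix
\[
I-B-CQ'(\tilde\delta)=(\Gamma A-B)+(\Gamma-C)Q'(\tilde\delta)+\Gamma\big(Q'(\delta)-Q'(\tilde\delta)\big).
\]
Its norm is at most $7\gamma\eta$, so it contributes at most $14\gamma\eta<0.01$ to $\nm{T}{2}$.
\item The remainder $-CQ_{\tilde\delta}(rv)/r$ contributes at most $2\cdot4\gamma(2r)^2/r=0.16$.
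\end{itemize}
Thus $\nm{T}{2}\le1/3$.

\paragraph{Step 4: sampling.}
Apply Lemma~\ref{lem:cancel} to each entry of $P$, with $y=(x,\xi)$.
The resulting routines satisfy Lemma~\ref{lem:branch} with $\mu=1/4$.
Each costs $O(W^3W_0^3)$ expected recomputations.
The vector $v^*=(\delta-\tilde\delta)/r$ is a fixed point of $T$ and lies in the cube by \eqref{eq:close}.
We therefore obtain coins for its entries.

As $\delta=\xi/4+rv^*$, the same combination of coin values is a coin for $\delta_t$.
In the original units this is a coin for $\delta_t/\rho$.
Lemma~\ref{lem:race}, with radius $\rho=16R$ and $\|\delta\|\le R$, gives an exact token from at most $32Re^{17R}$ expected coin calls.
Finally, $\log W=O(m\log(32\gamma))\le\exp(O(\gamma))$ and $W_0\le W$, which proves the bound. \qed

\subsection{Proof of Theorem~\ref{thm:transformer}}\label{app:transformer}
In this proof, ``bounded'' means bounded in terms of $d,M,\nu,H,u_0$.
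We describe the network by the following equations.
\begin{itemize}
\item Each stream entry is given directly by $X_\ell=X_0+\sum_{k\le\ell}\omega_kO_k$.
\item Normalization is $\mu=\nu+d^{-1}\sum_jX_j^2$, then $g^2\mu=1$ with $g>0$, then $Y_j=gX_j$.
\item Affine maps, key-query products $y_t$, and GELU are explicit operations.
\item Attention over $n$ positions with values $v_t$ is
\[
E_t=e^{y_t},\qquad Z=\frac1n\sum_tE_t,\qquad a_tZ=E_t,\qquad o=\frac1n\sum_ta_tv_t .
\]
\end{itemize}
Each $\psi_i$ is entire.
The sums over positions are averages, so $\nm{\psi}{s}$ is bounded whenever $s$ is.

For any $x$ and $\tau$, the equation $\psi(z)=\psi(\hat z)+\tau\eps x$ perturbs each matrix-product entry by at most $2u_0$ and leaves the other operations exact.
Since $\mu\ge\nu$ and $Z>0$, forward evaluation solves it continuously in $\tau$.
We always have $|Y_j|\le\sqrt d$.
Hence all variables that follow a normalization within a sublayer are bounded, and so is $1/Z$.
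The streams are then bounded because $\sum_k\omega_k\le H$, and so are $\mu$ and $g$.

At such a point, the Jacobian $\psi'$ is triangular and has bounded absolute row sums.
Its diagonal entries are $1$, $Z$, and $2g\mu=2\sqrt\mu$, all bounded away from zero.
Solve $\psi'w=b$ with $\|b\|\le1$, and let $m_\ell$ be the largest $|w_i|$ over the entries of $X_\ell$ at all positions, with $m_0=0$.
A sublayer has a fixed number of stages.
So there is a bounded $K_0$ such that $|w_i|\le K_0(1+m_{\ell-1})$ throughout sublayer $\ell$, and likewise in the output head.
Therefore
\[
m_\ell\le1+K_0\sum_{k\le\ell}\omega_k(1+m_{k-1}),
\qquad\text{and so}\qquad 1+m_\ell\le2e^{K_0H}
\]
by the discrete Gr\"onwall inequality.
We may take $\kappa=2(1+K_0)e^{K_0H}$.
The path then stays within $R<\rho$ of $\hat z$, so every $x$ is $\kappa$-regular.

With $\rho_0=16\kappa u_0$, we have $\nm{Q}{\rho}\le(\rho/\rho_0)^2\nm{\psi}{\|\hat z\|+\rho_0}$.
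Hence $\theta=O(u)$, and $S\le2\kappa u$.
Choose $u_1>0$, depending only on the five parameters, such that $u\le u_1$ implies $\theta\le1$ and $R\le1/12$.
For $u\le u_1$, Theorem~\ref{thm:optimal} gives both cost bounds.
For $u_1<u\le u_0$, both $S$ and the cost in Theorem~\ref{thm:general} are bounded, so they are at most $Ku^2$ for a suitable $K$. \qed

\subsection{Proof of Proposition~\ref{prop:sr}}\label{app:sr}
Let $x^{(i)}=(0,\dots,0,x_i,\dots,x_N)$.
The vector $z^{(i)}=\hat z+\delta(x^{(i)})$ keeps the first $i-1$ computed values and performs all later operations exactly.
It is therefore a function of $\hat z_1,\dots,\hat z_{i-1}$.
By the chain rule, $x_i\partial_ip(x^{(i)})$ equals $\eps_ix_i$ times a vector that depends only on $z^{(i)}$.
Hence it has mean zero.

For $\alpha\ne0$, let $\iota(\alpha)$ be the first index in its support.
With the coefficients from Appendix~\ref{app:optimal},
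\[
p(x)-\sum_ix_i\partial_ip(x^{(i)})=\hat p+\sum_{|\alpha|\ge2}\big(1-\alpha_{\iota(\alpha)}\big)c_\alpha x^\alpha .
\]
The left-hand side has the exact distribution as its mean, because $p(x)$ is that distribution for every outcome of the rounding.
Since $|1-\alpha_{\iota(\alpha)}|\le|\alpha|-1\le2^{|\alpha|}$, \eqref{eq:coefficients} allows us to run the decoder of Appendix~\ref{app:optimal} with the modified coefficients.
Using $k(k-1)\le2^k$, its expected cost is at most
\[
\sum_{|\alpha|\ge2}|\alpha|(|\alpha|-1)\|c_\alpha\|_1\le2\theta R+45R^2\le2(\theta+23R)R .
\]
\qed

\section{Lossless decoding: Counterexamples}\label{app:counter}
The first two examples show that neither $R$ nor $\theta$ can enter Theorem~\ref{thm:general} polynomially.
In both, every $x$ is $\kappa$-regular.

\begin{proposition}
For every $R>0$, there are systems with $\theta=0$ for which the worst-case expected cost of every lossless decoder is at least a number arbitrarily close to $e^{2R}-1$.
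\end{proposition}
\begin{proof}
Take $n$ logits with computed value $0$, $A=I$, $Q=0$, $\kappa=1$, and $\eps_i=R$.
At $x=(-1,\dots,-1)$, changing $x_i$ to $1$ raises $p_i$ from $1/n$ to $e^{2R}/(e^{2R}+n-1)$.
Sum Proposition~\ref{prop:lower} over $i$ and let $n\to\infty$.
\end{proof}

\begin{proposition}
For every integer $L\ge1$ and every $0<R\le2$, there is a system with two logits and $\theta=128L^2$ for which every lossless decoder makes at least $R\,2^L/10$ expected recomputations at some $x$.
\end{proposition}
\begin{proof}
Put $u=R/2$ and $w=u/L$.
Take a complete binary tree of depth $L$ whose leaves are explicit operations with computed value $0$ and error bound $u$.
An internal node $z$ with children $a,b$ is the error-free operation
\[
\psi=\frac L{2w}\big((z-a)(z-b)-w^2\big)=0,\qquad z>\max\{a,b\}.
\]
It satisfies $z\le\max\{a,b\}+w$.
Also $\partial_z\psi=L(2z-a-b)/(2w)\ge L$, while $\partial_a\psi$ and $\partial_b\psi$ are negative and sum to $-\partial_z\psi$.
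In a linear solve with right-hand side of norm one, each level thus adds at most $1/L$ to the norm of the solution.
So $\kappa=2$ is valid for all $x$.
Then $\rho=32u$ and $\nm{Q}{\rho}=2L\rho^2/w$, which gives $\theta=128L^2$.

Let the logits be the root and $0$.
When all leaves equal $-u$, the root is at most $-u+Lw=0$.
When one leaf is changed to $u$, the root is at least $u$.
The first probability changes by at least $(1+e^{-u})^{-1}-1/2\ge u/5$.
Sum Proposition~\ref{prop:lower} over the $2^L$ leaves.
\end{proof}

The last example shows that Lipschitz continuity cannot replace analyticity.

\begin{proposition}
Let the two logits be $\max\{0,\frac1n\sum_{i\le n}x_i\}$ and $0$.
Every lossless decoder makes $\Omega(\sqrt n)$ expected recomputations at some $x$.
\end{proposition}
\begin{proof}
Draw $x$ uniformly from $\{-1,1\}^n$.
Let $J$ be the recomputed set, and put $Z=\sum_ix_i$ and $Z_J=\sum_{i\in J}x_i$.
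Given the random seed and the revealed entries, the other entries are independent and uniform.
The conditional mean of $Z^2-n$ is therefore $Z_J^2-|J|$.
In particular, $\E Z_J^2=\E|J|$, and
\[
\E\big[p_1(x)(Z^2-n)\big]=\E\big[\mathbf 1_{\{\text{output}=1\}}(Z_J^2-|J|)\big]\le\E|J| .
\]
Now $p_1(x)=\frac12+\max\{Z,0\}/(4n)+O(|Z|^3/n^3)$.
For a standard Gaussian $g$, we have $\E[\max\{g,0\}(g^2-1)]=1/\sqrt{2\pi}$.
The central limit theorem and the bounded fourth moment of $Z/\sqrt n$ show that the left-hand side is $(1+o(1))\sqrt n/(4\sqrt{2\pi})$.
\end{proof}

\end{document}
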